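# A CONSTANT FRACTION OF OUTLIERS RULES OUT NESTEROV'S RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods reach error $O(LR^2/T^2)$ by reusing old gradients, so a false gradient can act long after it is received. Can clipping, repeated queries, or backtracking preserve this rate when a small constant fraction of the answers is false? We prove that no method can. If $m$ of $T$ first-order answers may be corrupted, every randomized algorithm has error $\Omega\big(LR^2T^{-2}(\log T)^{m/(320T)}\big)$ on some smooth convex objective. Hence the query complexity is not $O(\sqrt{LR^2/\epsilon}+m)$, and Nesterov's rate requires $m=O(T/\log\log T)$. The additive bound also fails under strong convexity. The hard objective can be attacked at order $\log\log T$ time scales, while a single answer can defend at most seven of them. On convex quadratics, by contrast, a simple algorithm keeps the optimal rate with one eighth of its answers corrupted.

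## 1 Introduction

Acceleration and robustness make opposite demands on memory. A fast method combines many old gradients. A robust method must limit what any few of them can do.

Anonymous (2026) quantifies this tension for error-feedback clipping. There, one outlier stored in the residual causes a large loss many iterations later. Capping the residual gives a bound that depends only on the number of corruptions. That analysis concerns one unaccelerated recursion and leaves the optimal dependence on this number open.

We ask what corruptions cost when the optimizer is unrestricted. With exact answers, minimizing an $L$-smooth convex function from distance $R$ to accuracy $\epsilon$ takes $\Theta(\sqrt{LR^2/\epsilon})$ queries in high dimension. An adversary who may corrupt $m$ answers can waste at least $m$ queries. The natural guess is that these costs add:

$$T=O\big(\sqrt{LR^2/\epsilon}+m\big). \tag{1}$$

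Equivalently, the optimal rate would survive some fixed positive fraction of outliers. The analogous statements are true for binary search and for interactive communication.

Our main result is that (1) is false. For every fixed $\alpha>0$, corrupting a fraction $\alpha$ of the answers forces

$$f(\hat x)-f_\star\ \ge\ \frac{LR^2}{T^2}\,(\log T)^{\Omega(\alpha)}\qquad(T\to\infty). \tag{2}$$

The algorithm may use randomness, function values, unlimited memory, and knowledge of $m$. The false gradients obey the same norm bound as the true ones.

The paper has three parts. We first construct a smooth convex objective in which a few false answers conceal a short route to a minimizer, at many time scales. We then show that the adversary can afford to attack a constant fraction of the time windows at every scale. Finally, we prove that (1) holds for convex quadratics. Outliers therefore separate two classes whose exact-oracle complexities have the same order.

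**Scope.** The adversary sees each query and chooses when to corrupt. The objective is fixed before the algorithm draws its random bits. The lower bound is asymptotic and uses dimension polynomial in $T$.

## 2 Related work

**Inexact and corrupted gradients.** Devolder et al. (2014) show that accelerated methods must accumulate persistent oracle errors. Vasin et al. (2025) retain acceleration under small relative errors. Vasin and Gasnikov (2026) rule it out at fixed relative error for linear-span methods, using quadratic instances. In these models every answer may be wrong. Here all but $m$ answers are exact, and Proposition 9 shows that quadratics cannot give the lower bound.

Chang et al. (2022) and Gösgens and Van Parys (2025) study gradient and subgradient methods under adversarial perturbations. Scheinberg and Xie (2025) and Zhang et al. (2026) analyze oracles that are reliable with some probability. For a budget on the number of false answers, we know of no earlier lower bound for smooth convex optimization that exceeds (1).

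**Computation with lies.** Binary search among $n$ items with $m$ lies takes $O(\log n+m)$ comparisons (Rivest et al., 1980). Interactive protocols tolerate a constant fraction of adversarial errors at constant overhead (Schulman, 1996). Our algorithm for quadratics combines backtracking, as in Feige et al. (1994), with the random linear test of Freivalds (1977).

**Lower-bound constructions.** We start from the chain of hidden directions of Nemirovski and Yudin (1983). Smoothed versions appear in Guzmán and Nemirovski (2015) and Drori (2017). Woodworth and Srebro (2017) treat randomized algorithms. We also use the centered simplex, which is the standard extremal example for Helly's theorem. The new ingredient is a convex cost that prevents one answer from defending many time scales.

## 3 Setup and corrupted oracles

Let $\mathcal F_d(L,R)$ be the class of convex functions on $\mathbb R^d$ that have an $L$-Lipschitz gradient and a minimizer of norm at most $R$. Write $f_\star$ for the minimum value.

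An algorithm makes adaptive queries $x_1,\dots,x_T\in\mathbb R^d$ and returns $\hat x$. These points are arbitrary measurable functions of a random seed and the earlier answers. The correct answer at time $t$ is $(f(x_t),\nabla f(x_t))$. An *$m$-adversary* may replace at most $m$ answers by arbitrary pairs. The algorithm knows $L,R,T,m$. Logarithms are natural.

## 4 A logarithmic loss from a constant fraction of outliers

**Theorem 1 (Lower bound).** *There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$, $0\le m\le T$, and $d\ge T^6$. For every randomized $T$-query algorithm, there are $f\in\mathcal F_d(L,R)$ and a deterministic $m$-adversary such that, with probability at least $2/3$,*

$$f(\hat x)-f_\star\ \ge\ 10^{-6}\,\frac{LR^2}{T^2}\,(\log T)^{m/(320T)}. \tag{3}$$

In particular, error $O(LR^2/T^2)$ is possible only if $m=O(T/\log\log T)$.

**Corollary 2 (The costs do not add).**

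*(a) Fix $K\ge1$ and put $n=\sqrt{LR^2/\epsilon}$. Suppose that, for every $m$ and $d$, accuracy $\epsilon$ can be reached with probability at least $1/2$ using $Km+Q(n)$ queries. Then, for all large $n$,*

$$Q(n)\ge10^{-4}\,n\,(\log n)^{1/(2560K)}.$$

*(b) For smooth strongly convex objectives with condition number $\kappa$, no algorithm reduces the initial optimality gap by a factor of five, with probability at least $1/2$, in $O(\sqrt\kappa+m)$ queries uniformly in the dimension.*

**Proof mechanism.** The classical hard function reveals one new direction $e_t$ per query. A minimizer must move along all these directions, and this determines $R$.

We divide time into windows. To each direction in a window, we attach a small multiple of a vertex of a centered simplex. As long as every vertex is available, the simplex coordinates offer no descent. If one vertex is false, moving toward it decreases the contribution of all the others. This short move replaces the moves along all the directions $e_t$ in the window. The adversary pays only for answers that use the false vertex.

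The algorithm can defend a window by obtaining answers that mix many vertices. Our objective permits this only when the answer puts almost no weight on recent directions. Such an answer is nearly useless for defending much shorter windows. Each answer thus defends a bounded number of scales, and the adversary can attack each window with probability $\Theta(m/T)$. With $\Theta(\log\log T)$ scales, only a fraction $(\log T)^{-\Theta(m/T)}$ of the directions lies in no attacked window. This reduces $R^2$ by the same factor.

Sections 5 and 6 give the construction and count the corruptions. Appendix C completes the proofs of Theorem 1 and Corollary 2.

## 5 A multiscale hard objective

**Windows.** Assume throughout that $T$ is large. Set

$$k_1=\lceil\log T\rceil,\quad k_{j+1}=k_j^{28},\qquad n_j=k_j^{27},\quad V_j=k_j^3,\quad \sigma_j=k_j^{-10},\quad \beta_j=k_j^{-2}.$$

Let $D$ be the largest index with $n_D\le T$. Then $28^{D+1}\log k_1>\log T$. Since $\log 28<4$,

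$$D\ge\tfrac14\log\log T,\qquad \sum_j\frac1{k_j}\le\frac2{k_1}\le\frac1{50}. \tag{4}$$

Let $N$ be the least multiple of $n_D$ that is at least $T+n_D$, so $N\le3T$. For each $j\le D$, partition $\{1,\dots,N\}$ into consecutive intervals of length $n_j$, called *windows of scale $j$*. These partitions are nested. When a window is specified, $j$ denotes its scale, and we drop the subscript on $k,V,\sigma,\beta$.

Each window $I$ has $V$ *labels* $v\in\{1,\dots,V\}$. Take orthonormal vectors $e_a$, one for each index $a\le N$, and $b_{I,v}$, one for each window and label. There are at most $2N$ of them. They are deterministic and are chosen in Appendix C. Put

$$\psi_{I,v}=b_{I,v}-\frac1V\sum_{v'}b_{I,v'}.$$

These vectors sum to zero over $v$, so $\max_v\langle\psi_{I,v},z\rangle\ge0$ for every $z$.

**Allocations.** An *allocation* $q=(\lambda,y)$ consists of a probability vector $\lambda\in\mathbb R^N$ and numbers $y_{j,a,v}\ge0$ such that, for every window,

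$$\sum_v y_{I,v}=\lambda_I,\qquad\text{where}\quad y_{I,v}=\sum_{a\in I}y_{j,a,v},\quad \lambda_I=\sum_{a\in I}\lambda_a.$$

It represents the vector

$$g(q)=\sum_a\lambda_ae_a+\sum_I\sigma\sum_v y_{I,v}\psi_{I,v}.$$

Define the tail masses

$$S_a=\sum_{a'\ge a}\lambda_{a'},\qquad Y_{j,a}=\sum_{a'\ge a}\sum_v y_{j,a',v},\qquad S_I=S_{\min I}.$$

Then $Y_{j,\min I}=S_I$, and $Y_{j,a}\le S_I$ for $a\in I$.

**The cost.** Draw independent offsets $r_{j,a,v}$ uniformly from $[0,1]$. Define

$$C(q)=\tfrac12\|\lambda\|^2+4\sum_aS_a+\sum_I(A_I+B_I), \tag{5}$$

where

$$A_I=\frac{\sigma^2}{2}\sum_v\Big(y_{I,v}^2+\sum_{a\in I}y_{j,a,v}^2\Big)+\frac\beta4\Lambda_I^2,\qquad \Lambda_I=S_I+\sum_{a\in I}\sum_v r_{j,a,v}\,y_{j,a,v},$$

$$B_I=\beta\sum_{a\in I}\max\big\{(2S_I+Y_{j,a})^2,\ (2S_I-Y_{j,a})^2+8kS_a\big\}. \tag{6}$$

The cost is strictly convex. The term $A_I$ breaks ties between labels. The term $B_I$ pushes $y$ toward later indices when $\lambda$ has enough mass there, and toward earlier indices otherwise.

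With $S_I$ fixed and total $y$-mass in $I$ at most $S_I$, we have $\Lambda_I\le2S_I$. Hence, for $a\in I$,

$$0\le\frac{\partial A_I}{\partial y_{j,a,v}}=\sigma^2(y_{I,v}+y_{j,a,v})+\frac\beta2\Lambda_Ir_{j,a,v}\le2\beta S_I. \tag{7}$$

**The objective.** Put

$$p=\frac m{80T},\qquad \gamma=(\log T)^{-p/4}.$$

*Mark* each window with probability $p$, and give each window a uniform label $v_I$. All these choices and the offsets are independent. A marked window imposes the linear *cap*

$$y_{I,v_I}\le\tau_I(\lambda):=\sum_{J\supsetneq I}\frac{\lambda_J}{|J|^2}, \tag{8}$$

where $J$ ranges over windows. Let $\mathcal Q$ be the polytope of allocations satisfying all caps. It is nonempty, since an allocation can avoid the labels $v_I$. Define

$$F(z)=\max_{q\in\mathcal Q}\ \{\langle g(q),z\rangle-C(q)\}. \tag{9}$$

**Lemma 3 (Smoothness and a short descent direction).** *Every allocation satisfies $0\le C(q)\le5N$ and $\|g(q)\|^2\le2$. The function $F$ is convex and $1$-smooth, and its gradient is $g(q)$ at the maximizer in (9). With probability at least $9/10$, there is a vector $u$ with*

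$$\|u\|^2\le20\gamma N,\qquad F(-24Nu)\le-12N. \tag{10}$$

*Proof.* We have $A_I\le2\beta$ and $B_I\le9|I|/k$. Thus (4) gives $C\le\frac12+4N+N/5\le5N$. Also,

$$\|g(q)\|^2=\|\lambda\|^2+\sum_I\sigma^2\Big(\sum_vy_{I,v}^2-\frac{\lambda_I^2}V\Big)\le1+\sum_j\sigma_j^2\le2.$$

This formula shows that $C-\frac12\|g\|^2$ is convex on allocations. Therefore $F$ is the conjugate of a closed $1$-strongly convex function, which gives its smoothness and its gradient.

Let $U$ be the set of indices that lie in no marked window, and put

$$u=\sum_{a\in U}e_a-\sum_{I\text{ marked}}\frac V\sigma\,b_{I,v_I}.$$

For $q\in\mathcal Q$,

$$\langle g(q),u\rangle=\sum_{a\in U}\lambda_a+\sum_{I\text{ marked}}(\lambda_I-Vy_{I,v_I})\ge1-\sum_IV\tau_I(\lambda).$$

The windows strictly inside a window $J$ have at most $|J|\sum_ik_i^{-24}\le|J|$ labels in total. Exchanging sums gives

$$\sum_IV\tau_I(\lambda)\le\sum_J\frac{\lambda_J}{|J|}=\sum_j\frac1{n_j}\le\frac12.$$

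Since $C\ge0$, it follows that $F(-24Nu)\le-12N$. Finally, $(V/\sigma)^2=|I|/k$. By (4),

$$\mathbb E\|u\|^2\le N(1-p)^D+\frac{2N}{k_1}\le2\gamma N.$$

Markov's inequality completes the proof. □

### 5.1 The simulated answers

A window is *closed* at time $t$ if $\max I<t$, and *open* if it contains $t$. Let $\mathcal Q_t$ consist of the allocations that vanish at all indices $a>t$ and satisfy the caps of the marked closed windows.

Given a query $z_t$, let $q_t$ be the unique maximizer of $\langle g(q),z_t\rangle-C(q)$ over $\mathcal Q_t$. The *simulated answer* is the maximum value together with $g(q_t)$. We analyze the run in which every query receives its simulated answer.

Say that $e_a$ is *born* at time $a$, and $b_{I,v}$ at time $\min I$. A query $z_t$ is *uninformed* if its inner product with every vector born at time $t$ or later has absolute value at most $1/2$.

**Lemma 4 (When the simulation is correct).** *If $z_t$ is uninformed and $q_t$ satisfies the caps of the marked open windows, then the simulated answer equals $(F(z_t),\nabla F(z_t))$.*

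The reason is that moving all mass beyond $t$ to index $t$ cannot decrease the objective. Appendix A checks this term by term.

## 6 Few corruptions suffice

Fix $t\le T$. Let $I_j$ be the open window of scale $j$, and let $\mu_j=\lambda_{I_j}=S_{I_j}$ be its mass in $q_t$. Call scale $j$

- *stale* if $y_{j,a,v}>0$ for some label $v$ and some $a\in I_j$ with $a\le t-k_j$;
- *exposed* if $\mu_j>\tau_{I_j}(\lambda)$.

The cap of $I_j$ can be violated only if scale $j$ is exposed. The next two lemmas hold for every query and every choice of offsets.

**Lemma 5 (Stale answers have little recent mass).** *If scale $j$ is stale, then $S_a\le\mu_j^2/k_j$ for all $a\ge t-k_j/10$.*

*Proof.* Write $I=I_j$ and $\mu=\mu_j$. Let $y_{j,s,v}>0$ with $s\in I$ and $s\le t-k$, so that $\mu>0$. Suppose that $S_{a_0}>\mu^2/k$ for some $a_0\ge t-k/10$. Necessarily $a_0\le t$.

Choose $v^*$ maximizing $\langle\psi_{I,v^*},z_t\rangle$. Move mass at unit rate from $y_{j,s,v}$ to $y_{j,t,v^*}$. This direction is feasible because $I$ is open and $\lambda$ is unchanged. It does not decrease $\langle g(q),z_t\rangle$. It increases $Y_{j,a}$ at unit rate exactly for $s<a\le t$.

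For $s<a\le a_0$, we have $kS_a>\mu^2\ge\mu Y_{j,a}$, so the second entry of the maximum in (6) is strictly larger. Each of these terms of $B_I$ decreases at rate $2\beta(2\mu-Y_{j,a})\ge2\beta\mu$. There are at least $9k/10$ of them.

At most $k/10$ terms have $a_0<a\le t$, and each increases at rate at most $6\beta\mu$. Together with (7), this bounds the one-sided derivative of $C$ by

$$\beta\mu\,(-1.8k+0.6k+2)<0.$$

This contradicts the optimality of $q_t$. □

**Lemma 6 (One answer defends at most seven scales).** *At most seven scales are both stale and exposed.*

*Proof.* If $i<j$, then $\min I_i>t-n_{j-1}\ge t-k_j/10$. When $j$ is stale, Lemma 5 therefore gives $\mu_i\le\mu_j^2/k_j$.

Let $j_1>\dots>j_\ell$ be stale and exposed, with $\ell\ge2$, and put $k=k_{j_1}$. Then $\mu_{j_2}\le\mu_{j_1}/k$. Repeated squaring gives

$$\mu_{j_\ell}\le(\mu_{j_1}/k)^{2^{\ell-2}}\le\mu_{j_1}k^{-2^{\ell-2}}.$$

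Since $j_\ell$ is exposed, (8) gives $\mu_{j_\ell}>\mu_{j_1}k^{-54}$. Thus $2^{\ell-2}<54$, and $\ell\le7$. □

At a scale that is not stale, the open window uses only recent indices. The algorithm has had little time to learn their offsets, so it cannot make many of their labels tie.

**Lemma 7 (Recent indices use few labels).** *Let $W_j$ be the set of labels $v$ such that $y_{j,a,v}>0$ in $q_t$ for some $a\in I_j$ with $a>t-k_j$. For every algorithm, $\mathbb E|W_j|\le4k_j^2$.*

Appendix B gives the proof, including the conditioning needed for adaptive queries.

**Proposition 8 (The corruption budget).** *With probability at least $9/10$, there are at most $m$ times $t\le T$ at which $q_t$ violates the cap of a marked open window.*

*Proof.* A violation at scale $j$ requires that $I_j$ be marked. It also requires either that $j$ be stale and exposed, or that $v_{I_j}\in W_j$.

The simulated run through time $t$ is independent of the marks and labels of the windows open at time $t$. Lemmas 6 and 7 therefore bound the probability of a violation at time $t$ by

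$$p\Big(7+\sum_j\frac{4k_j^2}{V_j}\Big)\le8p.$$

The expected number of such times is at most $8pT=m/10$. Apply Markov's inequality. If $m=0$, no window is marked. □

## 7 Quadratics lose only a constant factor

The gradient of a quadratic is affine, so one query can check all earlier answers at once.

**Proposition 9 (Additive complexity for quadratics).** *Suppose that $n=\lfloor T/2\rfloor-2m\ge1$. There is a randomized $T$-query algorithm that, for every quadratic $f\in\mathcal F_d(L,R)$ and every $m$-adversary, almost surely achieves*

$$f(\hat x)-f_\star\le\frac{2LR^2}{(n+1)^2}.$$

*For $m\le T/8$, this is at most $32LR^2/T^2$.*

*Proof.* Started at zero, Nesterov's method achieves this bound from $n$ exact gradients (Nesterov, 1983; Beck and Teboulle, 2009, Theorem 4.4). Keep a stack of its query points $x_i$ and reported gradients $\tilde g_i$. Perform $\lfloor T/2\rfloor$ rounds:

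1. If the stack is nonempty, draw weights $\theta$ uniformly from the probability simplex and query $\sum_i\theta_ix_i$.
2. If the reported gradient differs from $\sum_i\theta_i\tilde g_i$, remove the top entry. Otherwise, or if the stack is empty, make the method's next query and push the result.

Let $P$ be the length of the longest correct prefix of the stack, minus the number of remaining entries. Every round changes $P$ by one.

Consider a round without corruption. If the stack is correct, the check passes and a correct entry is pushed. Otherwise $\sum_i\theta_i(\tilde g_i-\nabla f(x_i))\ne0$ almost surely, and the top entry is removed. In both cases $P$ increases.

At most $m$ rounds contain a corruption, so finally $P\ge n$. The first $n$ entries are then correct. Return the method's output computed from them. □

## 8 Discussion and limitations

Clipping and residual caps control the size of an outlier. Theorem 1 identifies a cost that remains when size is controlled. An accelerated method relies on information gathered over many time scales, and on a general convex objective it cannot defend all of them at constant overhead.

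We do not prove a matching upper bound, and the true loss at a fixed corruption fraction may exceed a power of $\log T$. The constants are not optimized, and $T_0$ is very large. The adversary may concentrate its corruptions in time, so the theorem does not cover independent random failures. Proposition 9 uses exact arithmetic.

## Reproducibility statement

The construction is specified in Section 5. All remaining proofs appear in the appendix. No claim relies on numerical computation.

## AI use statement

The results, proofs, and text were produced by an AI system. The proofs have not been machine-checked.

## A Proof of Lemma 4

Take any $q\in\mathcal Q$. Form $q'$ by moving all $\lambda$-mass at indices greater than $t$ to $\lambda_t$. At each scale $j$, with open window $I$, also move all $y$-mass at indices greater than $t$ to $y_{j,t,v^*}$, where $v^*$ maximizes $\langle\psi_{I,v^*},z_t\rangle$.

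All tail masses at indices $a\le t$ are unchanged, and all later ones become zero. Hence $q'$ is an allocation. For a closed window, the left side of (8) is unchanged. Each window containing it is closed or open, so the right side does not decrease. Thus $q'\in\mathcal Q_t$.

We compare the objectives at $q$ and $q'$.

**The terms in $\lambda$ alone.** Since $z_t$ is uninformed, $\sum_a\lambda_a\langle e_a,z_t\rangle$ decreases by at most $S_{t+1}$. The cost $\frac12\|\lambda\|^2$ increases by at most $S_{t+1}$. The cost $4\sum_aS_a$ decreases by at least $4S_{t+1}$.

**The linear terms at scale $j$.** Mass moved within the open window goes to its best label and loses nothing. Mass moved from later windows totals at most $S_{t+1}$. Its old coefficient is at most $\sigma_j$, and its new coefficient is nonnegative. The loss is therefore at most $\sigma_jS_{t+1}$.

**The costs at scale $j$.** The costs of closed windows are unchanged, and those of later windows become zero. In the open window $I$, (7) shows that $A_I$ increases by at most $2\beta S_IY_{j,t+1}$.

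The terms of $B_I$ with $a\le t$ are unchanged. Each term with $a>t$ becomes $4\beta S_I^2$, and so decreases by at least $4\beta S_IY_{j,a}$. If $t+1\in I$, the term $a=t+1$ pays for the increase in $A_I$. Otherwise $t+1$ starts a window, so $Y_{j,t+1}=S_{t+1}$. In either case, the total cost at this scale increases by at most $2\beta_jS_{t+1}$.

The objective therefore increases by at least

$$\Big(2-\sum_j(\sigma_j+2\beta_j)\Big)S_{t+1}\ge0.$$

Consequently the maximum over $\mathcal Q_t$ is at least $F(z_t)$.

The allocation $q_t$ satisfies the caps of closed windows by definition and those of open windows by assumption. It has no mass in later windows. Thus $q_t\in\mathcal Q$, and it is the maximizer in (9). □

## B Proof of Lemma 7

Fix $j$, write $I=I_j$, and fix $a\in I$ with $t-k<a\le t$. Condition on the algorithm's seed, all marks and labels $v_J$, and all offsets except $r_v:=r_{j,a,v}$ for $1\le v\le V$.

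For $a-1\le s\le t$, let $M_s$ be the set of labels $v$ for which $y_{j,a,v}>0$ in at least one of $q_1,\dots,q_s$. Thus $M_{a-1}=\emptyset$. For an allocation and a query $z$, define

$$\xi_v=\sigma\langle\psi_{I,v},z\rangle-\sigma^2(y_{I,v}+y_{j,a,v})-\tfrac\beta2\Lambda_Ir_v. \tag{11}$$

At times $a,\dots,t$, the window $I$ is open. Apart from nonnegativity, the constraints then depend on $(y_{j,a,v})_v$ only through its sum. The same is true of all costs other than $A_I$. By (7), $\xi_v$ is thus the entire label-dependent part of the derivative of the objective.

**The conditional law.** We claim that, given $M_a,\dots,M_s$ and $(r_v)_{v\in M_s}$, the next query is determined, and the other offsets are independent and uniform on intervals $[\theta_v,1]$. For $s=a-1$ this is immediate, since these offsets have not been used.

For $s\ge a$, fix candidate sets and the offsets in $M_s$. Consider the modified run through time $s$ in which $y_{j,a,v}$ is forced to be zero for $v\notin M_s$. This run does not depend on the remaining offsets. By uniqueness of maximizers, the actual run produces the candidate sets exactly when two conditions hold:

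- the modified run produces these sets;
- each of its maximizers at times $a,\dots,s$ stays optimal when the forced coordinates are released.

In that case the two runs coincide.

A point maximizes a concave function on a polytope exactly when every feasible one-sided directional derivative is nonpositive. Directions that put no mass on the released coordinates already satisfy this condition. Normalize any other direction to put masses $\delta_v\ge0$ on them, with $\sum_{v\notin M_s}\delta_v=1$. Its derivative has the form

$$\sum_{v\notin M_s}\delta_v\xi_v+\Psi.$$

Neither $\Psi$ nor feasibility depends on how the unit mass is split, or on the remaining offsets. Optimality is therefore equivalent to an upper bound on $\max_{v\notin M_s}\xi_v$, and this bound does not depend on those offsets.

Each $\xi_v$ is affine and nonincreasing in $r_v$, and involves no other remaining offset. Intersecting the conditions over times $a,\dots,s$ gives either the empty set or a product of intervals $[\theta_v,1]$. Fubini's theorem proves the claim.

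**Three new labels are unlikely.** Let $s<t$, condition as above, and fix three labels outside $M_s$. Choose $c\in\mathbb R^3$ with $\|c\|_\infty=1$ that is orthogonal to $(1,1,1)$ and to the vector of their three values $\langle\psi_{I,v},z_{s+1}\rangle$. This choice depends only on the conditioning.

Suppose that all three labels have $y_{j,a,v}>0$ in $q_{s+1}$. Mass can be exchanged among them in either direction, so their values (11) are equal. Also $\Lambda_I\ge S_I>0$ and $\sum_v(y_{I,v}+y_{j,a,v})\le2S_I$. Taking the inner product with $c$ gives

$$\Big|\sum_vc_vr_v\Big|\le\frac{4\sigma^2}\beta=4k^{-18}.$$

If the conditional intervals all have length at least $k^{-5}$, this event has conditional probability at most $8k^{-13}$. If some interval is shorter at any time, then some $r_v$ exceeds $1-k^{-5}$. The latter event has probability at most $Vk^{-5}=k^{-2}$.

Take a union bound over at most $k$ times and $k^9/6$ triples. Except with probability

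$$k^{-2}+\tfrac86k^{-3}\le2k^{-2},$$

each step adds at most two labels, and hence $|M_t|\le2k$.

There are at most $k$ choices of $a$. Thus $|W_j|\le2k^2$ except with probability $2/k$. Since always $|W_j|\le k^3$, we obtain $\mathbb E|W_j|\le4k^2$. □

## C Proofs of Theorem 1 and Corollary 2

**An objective with a minimizer.** Put $R_0=24N\sqrt{20\gamma N}$ and $h(s)=\max_{0\le\theta\le1}(\theta s-\theta^2/2)$. Define

$$\omega(z)=-12N+2h(\|z\|-R_0),\qquad f=\omega+h(F-\omega).$$

The function $h(\|z\|-R_0)$ is the conjugate of $R_0\|g\|+\frac12\|g\|^2$ restricted to the unit ball. Hence $\omega$ is convex, $2$-Lipschitz, and $2$-smooth. The representation

$$f=\max_{0\le\theta\le1}\{\theta F+(1-\theta)\omega-\theta^2/2\}$$

shows that $f$ is convex and that $f\ge\max\{\omega,F-\frac12\}$.

Its gradient is $\theta\nabla F+(1-\theta)\nabla\omega$, with $\theta=h'(F-\omega)$. Since $\|\nabla F-\nabla\omega\|\le4$, this gradient is Lipschitz with constant $2+4^2=18$.

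If (10) holds, the point $-24Nu$ has norm at most $R_0$, and $F\le\omega=-12N$ there. Thus $f\in\mathcal F_d(18,R_0)$ and $f_\star=-12N$. The number $R_0$ is deterministic, so by rescaling we may assume that the given algorithm is designed for this class.

**Bounded queries.** Put $\rho=4R_0+24N+2$. For $\|z\|\ge\rho$, we have $\omega(z)\ge\frac32\|z\|>F(z)$. Hence $f$ and its gradient agree there with those of the known function $\omega$.

Convert the algorithm into one that queries $F$. If $\|x_t\|\le\rho$, query $z_t=x_t$ and compute the answer for $f$ from the formulas above. Otherwise query $z_t=0$, ignore the result, and answer using $\omega$. A correct answer for $F$ always yields a correct answer for $f$. Define $z_{T+1}$ from $\hat x$ in the same way.

**Choosing the orthonormal vectors.** We choose distinct standard basis vectors in order of birth. In the simulated run, the law of $z_1,\dots,z_{\min(t,T+1)}$ depends only on the vectors born before $t$.

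These points together have at most $4\rho^2(T+1)$ coordinates of absolute value greater than $1/2$. By averaging, some unused coordinate is among them with probability at most $4\rho^2(T+1)/(d-2N)$. Choose such a coordinate for each vector born at time $t$.

Since $\rho^2=O(T^3)$, the total failure probability is $O(T^5/d)\le1/10$. Thus $z_1,\dots,z_{T+1}$ are all uninformed with probability at least $9/10$.

**The output.** If $\|\hat x\|>\rho$, then $f(\hat x)\ge0$. Otherwise $\hat x=z_{T+1}$; suppose that it is uninformed. Every window containing $N$ starts at time $T+1$ or later. Put all mass at index $N$, using labels different from the $v_I$. This allocation belongs to $\mathcal Q$, and its linear term is at least $-\frac12-\sum_j\sigma_j\ge-1$. By Lemma 3, $F(\hat x)\ge-5N-1$. In both cases,

$$f(\hat x)\ge-6N. \tag{12}$$

**Proof of Theorem 1.** With probability at least $7/10$, the following three events occur together:

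- a vector satisfying (10) exists;
- all of $z_1,\dots,z_{T+1}$ are uninformed;
- the event of Proposition 8 holds.

Fix offsets, marks, and labels for which this intersection has probability at least $7/10$ over the seed alone. This fixes a function $f\in\mathcal F_d(18,R_0)$.

The adversary returns the converted simulated answers until it has given $m$ false ones, and answers correctly afterward. On the intersection, Lemma 4 shows that at most $m$ simulated answers are false. The real and simulated runs then coincide, and (12) gives $f(\hat x)-f_\star\ge6N$.

The rescaled function $\frac{LR^2}{18R_0^2}f(R_0x/R)$ belongs to $\mathcal F_d(L,R)$. Its error is at least

$$\frac{6N\,LR^2}{18R_0^2}=\frac{LR^2}{34560\,\gamma N^2}\ge10^{-6}\,\frac{LR^2}{\gamma T^2}.$$

Since $1/\gamma=(\log T)^{m/(320T)}$, this is (3). □

**Proof of Corollary 2.** For (a), take $T=\lceil4\max\{Q(n),K,T_0\}\rceil$ and $m=\lfloor T/(2K)\rfloor$. Then $m\ge T/(4K)$ and $Km+Q(n)\le T$. Theorem 1 gives

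$$T\ge10^{-3}\,n\,(\log T)^{1/(2560K)}.$$

For large $n$, this forces $T\le5Q(n)$ and $\log T\ge\frac12\log n$. The claim follows.

For (b), add the known term $3N\|z\|^2/R_0^2$ to $f$. An algorithm for the sum is also an algorithm for $f$, so the preceding proof applies.

The minimum of the sum lies in $[-12N,-9N]$, and its value at the origin is at most zero. By (12), its value at the output is at least $-6N$ with probability at least $2/3$. At least a quarter of the initial gap therefore remains.

The condition number is at most $\kappa=1+3R_0^2/N=\Theta(\gamma T^2)$. Given any constant $K\ge1$, choose $m=\lfloor T/(2K)\rfloor$. Then $\gamma\to0$ as $T\to\infty$, so eventually $K(\sqrt\kappa+m)\le T$. Thus $K(\sqrt\kappa+m)$ queries do not suffice. □
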